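\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\def\o{\omega}
\def\O{\Omega}

\begin{document}

\title[Optimal location of many small actuators]
{Optimal Location of Many Small Actuators for Degenerate Parabolic Equations: the Cost Exponent and Condensation at the Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

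\begin{abstract}
This paper studies where to place $N$ equal balls in order to control $y_t-\dv(w\nabla y)+qy=\chi_\o u$ in dimension $d$. The scalar coefficient $w$ is bounded, positive and locally Lipschitz, and may vanish at the boundary at any rate. The balls may overlap, their volumes add up to a small fraction $\lambda$ of the domain, and $N$ is large depending on $\lambda$. We bound from both sides the exponent of the least worst-case cost, for fast null control and for accurate approximate control. The two bounds differ only by a dimensional factor in $\lambda$. If $w$ behaves like the power $\alpha$ of the distance to a Lipschitz boundary, the exponent for null control in a short time $T$ is of order $N^{-2/d}T^{-1}$ times $|\log\lambda|^{2-2/d}$, $|\log\lambda|^2$ or $\lambda^{2/d-\alpha}$, according as $\alpha<2/d$, $\alpha=2/d$ or $\alpha>2/d$. When $T$ is a small fixed multiple of $N^{-2/d}$ and $N\to\infty$, we also find the density of the optimal null-control actuators for these coefficients, up to constant factors. They spread over the domain if $\alpha<2/d$, and they condense in a boundary layer of width of order $\lambda$ if $\alpha>2/d$.
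\end{abstract}

\maketitle

\section{Introduction}

Diffusion coefficients that vanish on part of the domain appear in models of boundary layers, of climate and of gene frequencies; see \cite{CMV16}. For such equations the position of the actuator can decide whether control is possible at all. The equation $y_t=(x^\alpha y_x)_x$ is null controllable from an interior interval only when $\alpha<2$; see \cite{CMV08}. In higher dimensions, if the diffusion degenerates in all directions, null controllability may already fail for $\alpha\geq1$; see \cite{Spec,YGZ} for recent work on such operators.

The choice of an actuator has been studied as an optimization problem by many authors. Linear-quadratic criteria were considered in \cite{Mor}. Among sets of prescribed measure, a relaxed optimum for minimum norm controls was obtained in \cite{GXY}, and a classical optimum for randomized initial data in \cite{PTZ}. In \cite{MPT}, the optimal densities for the worst-case cost were shown to converge in large time to a level set of the first eigenfunction. For degenerate equations, Liu, Wu and Yang \cite{LWY} considered the worst-case cost of approximate control for the operator $(x^\alpha y_x)_x$, $0<\alpha<2$, with actuators of prescribed measure kept away from $x=0$. Their theorem concerns the existence of an optimal set and its description as a level set of an analytic function. It does not say how large the optimal cost is, or whether the degeneracy attracts or repels the actuator.

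On the quantitative side, most results concern a given actuator and a uniformly parabolic equation. Miller \cite{Mil04} bounded the cost of fast controls from below in terms of the largest distance to the actuator; see \cite{BHT} for a recent general form. Upper bounds for thick and equidistributed sets were proved in \cite{EV,NTTV}. For $N$ balls of volume fraction $\lambda$ in a cube, these results place the optimal exponent between $cN^{-2/d}/T$ and $CN^{-2/d}|\log\lambda|^2/T$. Laurent and L\'eautaud \cite{LL} showed that a squared logarithm does occur for one small ball in certain symmetric geometries. The cost of approximate control was studied in \cite{FCZ}.

Starting from \cite{LWY}, we ask how much the best actuator costs and where it lies. We take the actuator to be a union of many equal balls. We allow every dimension and every rate of degeneracy, and the balls may reach the degenerate set. One explicit profile, $\psi(b\sqrt w)$ in \eqref{psi} below, governs both the cost (Theorem \ref{T1}) and the location (Theorem \ref{T2}). For the heat equation this closes the gap described above, and neither of the known bounds gives the true order when $d\geq2$. For boundary degeneracy it reveals a critical exponent $\alpha=2/d$, above which the optimal actuators gather at the degeneracy (Corollary \ref{C1}).

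The lower bound is a dimension count. It uses the trace argument of Li \cite{Li} for harmonic functions of polynomial growth. The upper bound comes from placing the balls along small perforated walls. It uses the elliptic extension of Lebeau and Robbiano \cite{LR} and the telescoping argument of Miller \cite{Mil10}. Its main new step is Lemma \ref{wall}: a unit wall carrying about $|\log r|^{d-1}$ balls of radius $r$ propagates smallness with an exponent independent of $r$.

Section 2 states the problem and the results. Section 3 contains the elliptic estimates. Section 4 shows how many balls are necessary, and how many are sufficient, in each part of the domain. The main results are proved in Section 5.

\section{Problem formulation and main results}

Let $d\geq1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\O)$, $\|\cdot\|_E$ for the norm of $L^2(E)$, and $|E|$ for Lebesgue measure. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$. Set
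\[
\cE(v)=\int_\O\big(w|\nabla v|^2+qv^2\big)dx,\qquad \|v\|_\cH^2=\|v\|^2+\cE(v).
\]
The following assumption is in force throughout.

\smallskip
\noindent{\bf (H)} The set $\O\subset\R^d$ is bounded and open, with $|\partial\O|=0$. The function $w:\O\to(0,1]$ is locally Lipschitz, and $0\leq q\in L^\infty(\O)$. The space $\cH$ is a closed subspace of $\{v\in H^1_{\rm loc}(\O):\|v\|_\cH<\infty\}$ containing $C_c^\infty(\O)$. If $v\in\cH$ and $\chi$ is Lipschitz on $\R^d$, then $\chi v$ and $\min(v,1)$ belong to $\cH$.
\smallskip

Let $A=\dv(w\nabla\cdot)-q$ be the nonpositive self-adjoint operator defined by the form $\cE$ on $\cH$. Its semigroup is a contraction on $L^2(\O)$ and on $L^\infty(\O)$. We consider the system
\begin{equation}\label{state}
y_t-Ay=\chi_\o u\quad\text{in }\O\times(0,T),\qquad y(0)=y_0\in L^2(\O).
\end{equation}
Given $\lambda\in(0,1)$ and an integer $N$, define the radius $r$ and the admissible actuators by
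\[
N|B_r|=\lambda|\O|,\qquad
W_N=\Big\{\O\cap\bigcup_{i=1}^N B(x_i,r)\ \Big|\ x_1,\dots,x_N\in\overline\O\Big\}.
\]
The worst-case costs of null control, and of approximate control to targets of finite energy, are
\begin{align*}
\cC_T(\o)&=\sup_{\|y_0\|\leq1}\ \inf\big\{\|u\|_{\O\times(0,T)}\ \big|\ y(T)=0\big\},\\
\cC_{T,\varepsilon}(\o)&=\sup_{\|y_0\|\leq1,\ \|z\|_\cH\leq1}\ \inf\big\{\|u\|_{\O\times(0,T)}\ \big|\ \|y(T)-z\|\leq\varepsilon\big\}.
\end{align*}
The location problems are
\[
{\bf (OP)}\quad\overline\cC_T=\inf_{\o\in W_N}\cC_T(\o),\qquad\qquad
{\bf (OP)}_\varepsilon\quad\overline\cC_{T,\varepsilon}=\inf_{\o\in W_N}\cC_{T,\varepsilon}(\o).
\]

\begin{remark}
Assumption {\bf (H)} covers Dirichlet, Neumann and mixed conditions, and in particular the operator $(x^\alpha y_x)_x$ with the boundary conditions of \cite{LWY}. A closed null set of interior degeneracy is treated by removing it from $\O$.
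\end{remark}

\begin{remark}
By the usual duality, $\cC_T(\o)$ is the least constant in
\begin{equation}\label{obs}
\|e^{TA}\eta\|^2\leq \cC_T(\o)^2\int_0^T\|e^{tA}\eta\|_\o^2\,dt,\qquad\eta\in L^2(\O).
\end{equation}
Thus $\cC_T(\o)^{-2}$ is an infimum of continuous functions of the centres. It attains its maximum on $\overline\O^N$, so {\bf (OP)} has a solution.
\end{remark}

To state the results, put
\begin{equation}\label{psi}
\psi(s)=\frac{\log^{d-1}(e+s)}{(1+s)^d},\qquad
F(b)=\frac1{|\O|}\int_\O\psi\big(b\sqrt{w(x)}\big)dx,\qquad L(b)=\log(e+b).
\end{equation}
The function $\psi$ is strictly decreasing and satisfies
\begin{equation}\label{psi2}
(1+s)^{-d}\leq\psi(s)\leq(1+s)^{-1},\qquad \psi(s/k)\leq k^d\psi(s)\quad(k\geq1).
\end{equation}
Hence $F$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$.

\begin{theorem}\label{T1}
There is $C_0=C_0(d)>1$ with the following property. Assume {\bf (H)}, let $0<\lambda<1/C_0$, and set
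\[
b_-=F^{-1}(C_0\lambda),\qquad b_+=F^{-1}(\lambda/C_0).
\]
There is $N_0$, depending on $\lambda,\O,w,q$, such that the following hold for $N\geq N_0$.
\begin{itemize}
\item[(i)] We have
\[
\frac{(rb_-)^2}{T}\leq\log\big(\sqrt T\,\overline\cC_T\big)\leq\frac{(rb_+)^2}{T}+C_0L(b_+).
\]
The upper bound holds for all $T>0$, and the lower bound whenever $(rb_-)^2/T\geq C_0L(b_-)$.
\item[(ii)] For each $T>0$ and all sufficiently small $\varepsilon>0$,
\[
\frac{rb_-}{\varepsilon}\leq\log\overline\cC_{T,\varepsilon}\leq\frac{rb_+}{\varepsilon}.
\]
\end{itemize}
A single actuator, independent of $T$ and $\varepsilon$, satisfies both upper bounds.
\end{theorem}

\begin{theorem}\label{T2}
In the setting of Theorem \ref{T1}, fix $\theta>0$ such that $b_\pm^2/\theta\geq C_0L(b_\pm)$ for both signs. For each $N$, let $x_1,\dots,x_N$ be the centres of a solution of {\bf (OP)} with $T=\theta r^2$. Then every weak star limit point of $\mu_N=|B_r|\sum_i\delta_{x_i}$, as $N\to\infty$, has the form $\chi_\O\beta\,dx$, where
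\[
c\,\psi\big(b_+\sqrt w\big)\leq\beta\leq C\,\psi\big(b_-\sqrt w\big)\quad\text{a.e. in }\O.
\]
\end{theorem}

In the next statement and its proof, all constants, including those implicit in $\asymp$, may depend on $\O$, $\Sigma$ and $A$, but not on $\lambda,N,T,\varepsilon,\theta$.

\begin{corollary}\label{C1}
Assume {\bf (H)} and $w\asymp\dist(\cdot,\Sigma)^\alpha$, where $\alpha\geq0$, $\Sigma\subset\partial\O$, and
$|\{x\in\O:\dist(x,\Sigma)<t\}|\asymp t^\kappa$ for $0<t\leq1$ and some $\kappa>0$. Set
\[
\Phi(\lambda)=\begin{cases}|\log\lambda|^{2-2/d},&\alpha<2\kappa/d,\\
|\log\lambda|^{2},&\alpha=2\kappa/d,\\
\lambda^{2/d-\alpha/\kappa},&\alpha>2\kappa/d.\end{cases}
\]
Let $\lambda$ be sufficiently small, $N\geq N_0$ and $0<T\leq1$. Then
\[
\log\big(\sqrt T\,\overline\cC_T\big)\asymp|\log\lambda|+\frac{\Phi(\lambda)}{N^{2/d}\,T},
\qquad
\log\overline\cC_{T,\varepsilon}\asymp\frac{\sqrt{\Phi(\lambda)}}{N^{1/d}\,\varepsilon}\quad\text{for small }\varepsilon.
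\]
The densities of Theorem \ref{T2} satisfy $\beta\asymp\psi(F^{-1}(\lambda)\sqrt w)$. Moreover:
\begin{itemize}
\item[(a)] If $\alpha<2\kappa/d$, the proportion of the mass of $\beta$ within distance $t\leq1$ of $\Sigma$ is at most $Ct^{\kappa-\alpha d/2}$.
\item[(b)] If $\alpha>2\kappa/d$, the proportion at distance more than $t\lambda^{1/\kappa}$ from $\Sigma$ tends to $0$ as $t\to\infty$, uniformly in $\lambda$ and $\theta$.
\end{itemize}
\end{corollary}

\begin{remark}
A Lipschitz boundary has $\kappa=1$, and an interior point has $\kappa=d$. For $d=1$ and $w=x^\alpha$ with $\alpha<2$, we get $\beta\asymp\lambda/(\lambda+x^{\alpha/2})$. This profile is largest in the region excluded in \cite{LWY}. We do not identify sharp constants or make $N_0$ explicit. Nor do we claim that exact optimizers have the fine structure of the actuator built in Section 4.
\end{remark}

\section{Auxiliary conclusions}

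We use the two-constants theorem in the following form. Let $D\subset\mathbb C$ be a domain, $I\subset D$ a segment and $D'\subset D$ compact. There is $\nu\in(0,1)$ such that every holomorphic function on $D$ with values in a Hilbert space, bounded by $1$ on $D$ and by $\delta\leq1$ on $I$, is bounded by $\delta^\nu$ on $D'$.

The first lemma limits the number of solutions that a small ball can detect. Its proof follows \cite{Li}.

\begin{lemma}\label{width}
Let $t\geq er$ and $K\geq1$. Suppose that $1\leq w\leq2$ and $0\leq V\in L^\infty$ in $B_t\subset\R^d$. Let $X$ be a space of dimension $n$ of solutions $v\in H^1(B_t)$ of $\dv(w\nabla v)=Vv$, such that $\|v\|_{B_r}\geq(r/t)^K\|v\|_{B_t}$ for all $v\in X$. Then $n\leq CK^{d-1}$.
\end{lemma}

\begin{proof}
If $d=1$, then $n\leq2$. Let $d\geq2$. Since $V\geq0$, the positive and negative parts of a solution are subsolutions of $\dv(w\nabla\cdot)$. By \cite[Theorem 8.17]{GT}, $v(x)^2\leq C\rho^{-d}\|v\|^2_{B(x,\rho)}$ whenever $B(x,\rho)\subset B_t$, with $C$ independent of $V$.

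Let $J=\lceil K\log(t/r)\rceil$ and define $\delta$ by $(1+\delta)^J=t/r$. Then $\delta\geq1/(2K)$. Let $G_s$ be the Gram matrix in $L^2(B_s)$ of a fixed basis of $X$. Take $r\leq s\leq t/(1+\delta)$ and a basis $v_1,\dots,v_n$ that is orthonormal in $L^2(B_{(1+\delta)s})$. The sum $\sum_jv_j(x)^2$ is the largest value of $v(x)^2$ over unit vectors $v$. Therefore
\[
\sum_j\|v_j\|^2_{B_s}\leq C\int_{B_s}\big((1+\delta)s-|x|\big)^{-d}dx\leq C\delta^{1-d}\leq CK^{d-1}.
\]
By the inequality of arithmetic and geometric means, $\det G_s/\det G_{(1+\delta)s}\leq(CK^{d-1}/n)^n$. Multiplying $J$ of these inequalities gives
\[
e^{-2Jn}\leq(r/t)^{2Kn}\leq\det G_r/\det G_t\leq(CK^{d-1}/n)^{Jn},
\]
and the claim follows.
\end{proof}

In the next three lemmas, $X=(s,x)\in\R\times\R^d$, the letter $\mathbb B$ denotes balls in $\R^{1+d}$, and
\begin{equation}\label{P}
P=\partial_s^2+\dv_x(w\nabla_x\cdot)-q,\qquad \tfrac12\leq w\leq4,\quad\Lip(w)\leq1,\quad0\leq q\leq1\quad\text{in }\mathbb B_1.
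\end{equation}
We recall two known results. For (i), see \cite[Chapter VIII]{Hor}, and \cite[Appendix A]{LL} for uniformity over Lipschitz coefficients. Part (ii) comes from the frequency function of \cite{GL}; see \cite[Sections 2 and 4]{ARRV}.

\begin{lemma}\label{known}
There are positive constants $\gamma_0,\tau_0,t_0$ and $K_0>1$, depending only on $d$, such that the following hold.
\begin{itemize}
\item[(i)] Let $\phi(X)=\exp(-\gamma_0(|X|^2+2|x_1|))$. If $\tau\geq\tau_0$ and $u\in H^2$ has compact support in $\mathbb B_1\cap\{x_1>0\}$, then
\[
\tau^3\|e^{\tau\phi}u\|_{\mathbb B_1}^2+\tau\|e^{\tau\phi}\nabla u\|_{\mathbb B_1}^2\leq C\|e^{\tau\phi}Pu\|_{\mathbb B_1}^2.
\]
\item[(ii)] If $PU=0$ in $\mathbb B(p,K_0t)\subset\mathbb B_1$ and $0<t'\leq t\leq t_0$, then
\[
\|U\|_{\mathbb B(p,t)}\leq C\|U\|_{\mathbb B(p,t')}^{\vartheta}\|U\|_{\mathbb B(p,K_0t)}^{1-\vartheta},\qquad 1/\vartheta=C\log(2t/t').
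\]
\end{itemize}
\end{lemma}

We need a version of (i) that is stronger near the hyperplane $x_1=0$. We may assume $\tau_0\geq1$.

\begin{lemma}\label{hardy}
If $\tau\geq\tau_0$ and $u\in H^2$ has compact support in $\mathbb B_1\setminus\{x_1=0\}$, then
$\tau\|e^{\tau\phi}u/x_1\|_{\mathbb B_1}\leq C\|e^{\tau\phi}Pu\|_{\mathbb B_1}$.
\end{lemma}

\begin{proof}
By reflection it suffices to treat the half ball $x_1>0$, over which all norms in this proof are taken. Put $v=e^{\tau\phi}u$, $f=e^{\tau\phi}Pu$, $\mathsf a={\rm diag}(1,w,\dots,w)$ and $Z=\mathsf a\nabla\phi$. The field $Z$ is Lipschitz, and its $x_1$ component satisfies $Z_1\leq-c$. We have
\[
f=\dv(\mathsf a\nabla v)+\tau^2(Z\cdot\nabla\phi)v-2\tau Z\cdot\nabla v-(\tau\dv Z+q)v.
\]
Multiply by $Z\cdot\nabla v$ and integrate. After integration by parts, the first term contributes
\[
\int\Big(\tfrac12\partial_k(Z_k\mathsf a_{ij})\partial_iv\,\partial_jv-\mathsf a_{ij}\partial_iZ_k\,\partial_jv\,\partial_kv\Big),
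\]
and the second contributes $-\frac12\tau^2\int\dv((Z\cdot\nabla\phi)Z)v^2$. With Lemma \ref{known}(i), this yields
\[
2\tau\|Z\cdot\nabla v\|^2\leq\|f\|\|Z\cdot\nabla v\|+C(\|\nabla v\|^2+\tau^2\|v\|^2)\leq\|f\|\|Z\cdot\nabla v\|+C\tau^{-1}\|f\|^2.
\]
Hence $\tau\|Z\cdot\nabla v\|\leq C\|f\|$. The identity $\int\dv(v^2Z/x_1)=0$ and the bound $Z_1\leq-c$ give $\|v/x_1\|\leq C(\|Z\cdot\nabla v\|+\|v\|)$, which finishes the proof.
\end{proof}

\begin{lemma}\label{wall}
Let $r>0$ and $\ell=\log(e+1/r)$. There is a union $E\subset\R^d$ of at most $C\ell^{d-1}$ balls of radius $r$, with centres in $B_1\cap\{x_1=0\}$, with the following property. For every $P$ as in \eqref{P}, every solution $U\in H^1(\mathbb B_1)$ of $PU=0$, and every $\sigma\geq\ell$,
\[
\|U\|_{\mathbb B_{1/10}}\leq e^{C\sigma}\|U\|_{\mathbb B_1\cap(\R\times E)}+e^{-\sigma}\|U\|_{\mathbb B_1}.
\]
\end{lemma}

\begin{proof}
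Let $\rho=\rho_0/\ell$, where $\rho_0=\rho_0(d)$ is small. The constants below do not depend on $\rho_0$ until the last line. The centres of $E$ are the points of $\{0\}\times\rho\mathbb Z^{d-1}$ in $B_1$. Take $\tau\geq1/\rho$, and set $\phi_1=e^{-0.21\gamma_0}$ and $\phi_2=e^{-\gamma_0/4}$. Then $\phi\geq\phi_1$ in $\mathbb B_{1/10}$, while $\phi\leq\phi_2<\phi_1$ outside $\mathbb B_{1/2}$. Define
\[
I(t)=\|e^{\tau\phi}U\|_{\mathbb B_{1/2}\cap\{|x_1|<t\}},\qquad
S=e^{\tau\phi_2}\|U\|_{\mathbb B_1},\qquad O=\|U\|_{\mathbb B_1\cap(\R\times E)}.
\]

{\it Step 1. From a slab of width $\rho$ to wider slabs.}
Let $\chi\in C_c^\infty(\mathbb B_{3/4})$ equal $1$ on $\mathbb B_{5/8}$. Let $\zeta$ be smooth, with $\zeta(t)=0$ for $|t|\leq1/4$ and $\zeta(t)=1$ for $|t|\geq1/2$. Since $U\in H^2_{\rm loc}$, Lemma \ref{hardy} applies to $u=\chi\zeta(x_1/\rho)U$.

We have $|Pu|\leq C(\rho^{-2}|U|+\rho^{-1}|\nabla U|)$, and $Pu$ vanishes unless $|x_1|\leq\rho/2$ or $|X|\geq5/8$. On a ball of radius $\rho/2$, the function $\tau\phi$ varies by at most $C\tau\rho$. Caccioppoli's inequality on such balls gives
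$\|e^{\tau\phi}Pu\|_{\mathbb B_1}\leq C\rho^{-2}e^{C\tau\rho}(I(\rho)+S)$.
Also $I(t)\leq I(\rho)+t\|e^{\tau\phi}u/x_1\|_{\mathbb B_1}$. As $\tau\rho\geq1$, we obtain
\begin{equation}\label{slab}
I(t)\leq(t/\rho)\,e^{C\tau\rho}\big(I(\rho)+S\big),\qquad t\geq\rho.
\end{equation}

{\it Step 2. From the balls to the slab.}
Let $p$ range over the points of $\rho\mathbb Z^{1+d}\cap\mathbb B_{3/4}$ with $x_1=0$. Put $t=(d+1)\rho$ and $t'=\min(r,\rho)$. The balls $\mathbb B(p,t)$ cover $\mathbb B_{1/2}\cap\{|x_1|<\rho\}$. The balls $\mathbb B(p,K_0t)$ lie in $\mathbb B_1$ and have bounded overlap, and $\mathbb B(p,t')\subset\R\times E$. Lemma \ref{known}(ii) and Young's inequality show that, for $m\geq1$,
\[
\|U\|_{\mathbb B(p,t)}\leq e^{Cm\ell}\|U\|_{\mathbb B(p,t')}+e^{-m}\|U\|_{\mathbb B(p,K_0t)}.
\]
Multiply by $e^{\tau\phi(p)}$, sum the squares, and bound $I(K_0t)$ by \eqref{slab}. For some $C'=C'(d)$ we get
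\[
I(\rho)\leq e^{C\tau+Cm\ell}O+e^{C'\tau\rho-m}\big(I(\rho)+S\big).
\]
Choose $m=(C'+1)\tau\rho$. Since $\rho\ell\leq1$, we have $m\ell\leq C\tau$. It follows that $I(\rho)\leq e^{C\tau}O+S$.

{\it Step 3. Conclusion.}
By \eqref{slab} with $t=1$, and since $1/\rho\leq\tau$,
\[
e^{\tau\phi_1}\|U\|_{\mathbb B_{1/10}}\leq 2\tau e^{C\rho_0\tau}\big(e^{C\tau}O+e^{\tau\phi_2}\|U\|_{\mathbb B_1}\big).
\]
Fix $\rho_0$ so small that the factor in front of the bracket is at most $e^{\tau(\phi_1-\phi_2)/2}$ for all $\tau\geq1/\rho_0$. It remains to take $\tau=\sigma\max(1/\rho_0,\,2/(\phi_1-\phi_2))$.
\end{proof}

We return to the operator $A$. The last lemma transfers elliptic estimates to the semigroup.

\begin{lemma}\label{lift}
Let $\eta\in L^2(\O)$, $t>0$ and $U(s)=\cosh(s\sqrt{-A})e^{tA}\eta$. Then $U_{ss}+AU=0$ and
$\|e^{tA}\eta\|\leq\|U(s)\|\leq e^{s^2/(4t)}\|\eta\|$. There is an absolute constant $\nu\in(0,1)$ such that, for every measurable $E\subset\O$,
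\[
\|U(s)\|_E\leq2e^{4s^2/t}O^\nu\|\eta\|^{1-\nu},\qquad\text{where }O^2=\frac1t\int_0^t\|e^{t'A}\eta\|_E^2\,dt'.
\]
\end{lemma}

\begin{proof}
The first assertions follow from the spectral theorem. The function $f(z)=t^{-1}\int_t^z\chi_Ee^{\zeta A}\eta\,d\zeta$ is holomorphic for $|z-t|<t$. It is bounded by $\|\eta\|$ there, and by $O$ on $(0,t]$. Thus $\|f(z)\|\leq O^\nu\|\eta\|^{1-\nu}$ for $|z-t|\leq t/2$. Cauchy's inequalities give
\[
\|A^je^{tA}\eta\|_E=t\|f^{(j+1)}(t)\|\leq2\,j!\,(4/t)^jO^\nu\|\eta\|^{1-\nu}.
\]
Insert this in $U(s)=\sum_js^{2j}(-A)^je^{tA}\eta/(2j)!$ and use $j!/(2j)!\leq1/j!$.
\end{proof}

\section{The necessary and the sufficient densities}

In this section the number of balls is not prescribed. An \emph{$r$-actuator} is the intersection with $\O$ of a finite union of balls of radius $r$ centred in $\overline\O$. A closed cube $Q\subset\O$ is \emph{regular} if $w\leq2w_Q$ on $Q$, where $w_Q=\min_Qw$. We write $\Pi_k$ for the spectral projector of $-A$ on $[0,k^2]$.

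\subsection{The necessary density}
If one cube contains too few centres, some solution of moderate frequency is almost invisible at all times.

\begin{proposition}\label{low}
There are $c_1>0$ and $C_1\geq1$, depending only on $d$, with the following property. Let $b>0$, let $Q$ be regular, and let $r$ be sufficiently small in terms of $b,Q,w,q$. Let $\o$ be an $r$-actuator with at most $c_1\psi(b\sqrt{w_Q})|Q|r^{-d}$ centres in the interior of $Q$. Then for every integer $m\geq C_1L(b)$ there is $\varphi_0$ with
\begin{equation}\label{invisible}
\|\varphi_0\|=1,\qquad\|\Pi_{m/(16br)}\varphi_0\|^2\geq\tfrac12,\qquad\sup_{t\geq0}\|e^{tA}\varphi_0\|_\o\leq e^{-m}.
\end{equation}
In particular,
\begin{equation}\label{lowcost}
\log\big(\sqrt T\,\cC_T(\o)\big)\geq(br)^2/T\qquad\text{whenever }(br)^2/T\geq C_1L(b).
\end{equation}
\end{proposition}

\begin{proof}
Define $\ell,h,R$ by
\[
e^{-\ell}=c_1\psi(b\sqrt{w_Q}),\qquad h=re^{\ell/d},\qquad R=h\ell^{1-1/d}.
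\]
The interior of $Q$ contains at most $|Q|h^{-d}$ centres. If $c_1\leq1/e$, then \eqref{psi2} gives $\ell\geq\log(e+b\sqrt{w_Q})$, and so
\begin{equation}\label{R}
R\geq c_1^{-1/d}\,br\sqrt{w_Q}.
\end{equation}
We take $C_1=d+\log(1/c_1)$, so that $m\geq\ell\geq\log(1/c_1)$. Put
\[
M=C_2m,\qquad k=C_3M/R,\qquad\Lambda=w_Qk^2,\qquad H=-A/\Lambda.
\]
Here $C_2$ and $C_3$ are large integers depending only on $d$. No constant below depends on $c_1$, which is chosen last. Note that $k\geq C_3/h$. Since $h$ and $R$ tend to $0$ with $r$, we may assume that $\Lambda\geq\|q\|_\infty$ and that $R$ is much smaller than the side $l$ of $Q$.

{\it Step 1. A large space of initial data.}
Among the centres whose balls meet $\frac34Q$, choose a maximal $r$-separated family $\{x_i\}$. It has at most $|Q|h^{-d}$ elements, and the balls $B(x_i,2r)$ cover $\o\cap\frac34Q$. Fix $c_0\in(0,1)$ with $|B_{2c_0}|\leq2^{-d-2}$. The balls $B(x_i,c_0h)$ lie in $Q$.

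Consider the cubes of a grid of side $1/k$ that lie in $\frac12Q$. If $C_3\geq\sqrt d/c_0$, those that meet some $B(x_i,c_0h)$ have total volume at most $2^{-d-2}|Q|$. At least $2^{-d-1}|Q|k^d$ cubes remain. In each of them place a rescaled copy of a fixed nonzero function in $C_c^\infty((0,1)^d)$ with mean zero. Let $Y$ be the span of these functions.

Let $\eta\in Y$ and $\|\eta\|=1$. Then $\|H^{1/2}\eta\|\leq C$. Poincar\'e's inequality in the grid cubes gives $|\langle\eta,v\rangle|\leq C\|H^{1/2}v\|$ for $v\in\cH$. Taking for $v$ the spectral projection of $\eta$ on $\{H\leq\delta\}$ shows that this projection has norm at most $C\sqrt\delta$. Consequently there is $\gamma=\gamma(d)>0$ such that the compact interval
\[
J=\{\zeta>0:\zeta e^{-\zeta}\geq\gamma\}
\]
carries at least half of the spectral measure of $\eta$ with respect to $H$.

{\it Step 2. Making $M+1$ resolvents small on $\o$.}
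Let $z_j=4+j/M$ and $v_j=(z_j+H)^{-1}\eta$, for $0\leq j\leq M$ and $\eta\in Y$. The function $g=\frac k2\min(\dist(\cdot,\frac12Q),l/8)$ satisfies $w|\nabla g|^2\leq\Lambda/2$ and vanishes on the support of $\eta$. Testing the equation for $v_j$ with $e^{2g}v_j$ gives $(z_j-\frac12)\|e^gv_j\|\leq\|\eta\|$. Since $kl\geq Ml/R$, it follows that
\begin{equation}\label{far}
\|v_j\|_{\O\setminus\frac34Q}\leq e^{-kl/16}\|\eta\|\leq\tfrac128^{-M}\|\eta\|.
\end{equation}

In $B(x_i,c_0h)$ we have $\dv(w\nabla v_j)=(q+\Lambda z_j)v_j$. For small $c_1$, we also have $c_0h/(2r)\geq e^{\ell/(2d)}\geq e$. Let $K\geq1$. By Lemma \ref{width}, the quadratic form
\[
Y\ni\eta\longmapsto\|v_j\|^2_{B(x_i,2r)}-e^{-K\ell/d}\|v_j\|^2_{B(x_i,c_0h)}
\]
has at most $CK^{d-1}$ positive eigenvalues. It is therefore nonpositive on a subspace of at most that codimension. The balls $B(x_i,c_0h)$ overlap at most $Ce^\ell$ times. If all these forms are nonpositive at $\eta$, then
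\begin{equation}\label{near}
\|v_j\|^2_{\o\cap\frac34Q}\leq Ce^{\ell-K\ell/d}\|\eta\|^2\leq\big(\tfrac128^{-M}\|\eta\|\big)^2,
\end{equation}
where we choose $K=CM/\ell$ with $C$ large, and use $M\geq\ell$.

The total number of linear conditions is at most
\[
|Q|h^{-d}(M+1)\,C(M/\ell)^{d-1}\leq C|Q|(M/R)^d.
\]
This constant does not depend on $C_3$, whereas $\dim Y\geq2^{-d-1}C_3^d|Q|(M/R)^d$. For large $C_3$, some $\eta\in Y$ with $\|\eta\|=1$ satisfies all the conditions. By \eqref{far} and \eqref{near}, $\|v_j\|_\o\leq8^{-M}$ for every $j$.

{\it Step 3. From the resolvent to the semigroup.}
Let $f(z)=\chi_\o(z+H)^{-1}\eta$ for $z\in\mathbb C\setminus(-\infty,0]$. On $[4,5]$ we have $\|f^{(n)}\|\leq n!\,4^{-n-1}$. The Lagrange basis polynomials of the nodes $z_j$ are bounded there by $\binom Mj$. Interpolation gives
\[
\|f(z)\|\leq2^M8^{-M}+4^{-M-2}\leq2^{-M},\qquad z\in[4,5].
\]
Let $\Gamma$ be the boundary of the sector $|\arg\zeta|<\pi/4$. On $\Gamma$ we have $\|f(-\zeta)\|\leq\sqrt2/|\zeta|$ and $|\zeta e^{-\zeta}|\leq1$. The set $\Gamma'=\{\zeta\in\Gamma:|\zeta e^{-\zeta}|\geq\gamma e^{-2}\}$ is compact and avoids $[0,\infty)$. By the two-constants theorem, $\|f(-\zeta)\|\leq C2^{-cM}$ on $\Gamma'$. Fix $C_2$ so that this is at most $C(\gamma e^{-2})^m$.

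Put $\varphi=(He^{-H})^m\eta$. For $t\geq0$, Cauchy's formula gives
\[
\chi_\o e^{tA}\varphi=-\frac1{2\pi i}\int_\Gamma(\zeta e^{-\zeta})^me^{-t\Lambda\zeta}f(-\zeta)\,d\zeta.
\]
On $\Gamma\setminus\Gamma'$ the integrand has norm at most $\sqrt2(\gamma e^{-2})^{m-1}|e^{-\zeta}|$. Hence $\|e^{tA}\varphi\|_\o\leq C(\gamma e^{-2})^m$. By Step 1, $\|\varphi\|\geq\gamma^m/\sqrt2$. So $\varphi_0=\varphi/\|\varphi\|$ satisfies $\|e^{tA}\varphi_0\|_\o\leq Ce^{-2m}\leq e^{-m}$, if $c_1$ is small.

The multiplier $(\zeta e^{-\zeta})^m$ is at least $\gamma^m$ on $J$ and at most $\gamma^m$ elsewhere. Thus $J$ also carries at least half of the spectral measure of $\varphi_0$. By \eqref{R},
\[
\Lambda\max J\leq Cc_1^{2/d}(m/(br))^2\leq(m/(16br))^2
\]
for small $c_1$. This proves \eqref{invisible}.

Finally, let $\xi=(br)^2/T\geq C_1L(b)$ and take $m=\lceil3\xi\rceil\leq4\xi$. Then $\|e^{TA}\varphi_0\|\geq e^{-\xi/16}/\sqrt2$. By \eqref{obs}, $\log(\sqrt T\cC_T(\o))\geq3\xi-\xi/16-1\geq\xi$.
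\end{proof}

\subsection{The sufficient density}
We cover completely the region where $b\sqrt w\leq1$, and use perforated walls in most of the remainder.

\begin{proposition}\label{up}
There is $C_4=C_4(d)$ with the following property. Given $b,\delta>0$, for all sufficiently small $r$ there is an $r$-actuator $D_r(b,\delta)$ such that
\begin{equation}\label{upcost}
\log\big(\sqrt T\,\cC_T(D_r(b,\delta))\big)\leq C_4L(b)+\frac{(br)^2}{8T}\qquad\text{for all }T>0.
\end{equation}
For every compact $Z\subset\R^d$, the number $n_r(Z)$ of its centres in $Z$ satisfies
\begin{equation}\label{count}
\limsup_{r\to0}|B_r|\,n_r(Z)\leq C_4\int_{Z\cap\O}\psi(b\sqrt w)\,dx+\delta.
\end{equation}
\end{proposition}

\begin{proof}
Put $a=br$ and $L=L(b)$. It suffices to obtain \eqref{upcost} with $C(L+a^2/T)$ on the right. Indeed, we can then divide $b$ by a dimensional constant and use \eqref{psi2}.

{\it Step 1. Construction.}
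Choose a finite union $G$ of regular cubes with disjoint interiors in the open set $\{b\sqrt w>1\}$, missing a part of it of measure at most $2^{-d}\delta$. Cover $\O\setminus G$ by the balls of radius $r$ centred on a maximal $r$-separated subset of $\O\setminus G$. Since $\partial\O$ and $\partial G$ are null sets, these balls contribute to the left side of \eqref{count} at most
\[
2^d|Z\cap\O\setminus G|\leq\frac{2^d}{\psi(1)}\int_{Z\cap\O}\psi(b\sqrt w)\,dx+\delta.
\]

For each cube $Q$ of $G$, set $R_Q=a\sqrt{w_Q}$. Divide $Q$ into equal cubic cells of diameter between $R_Q/40$ and $R_Q/20$. Around the centre $x_0$ of a cell, use the variables $(s/a,(x-x_0)/R_Q)$. For small $r$, the operator $a^2(\partial_s^2+A)$ then has the form \eqref{P}, with coefficients $w/w_Q$ and $a^2q$. The radius $r$ becomes $1/(b\sqrt{w_Q})$.

Add the balls given by Lemma \ref{wall}. There are at most $C\log^{d-1}(e+b\sqrt{w_Q})$ of them for each cell, and their centres are within distance $R_Q$ of $x_0$. As $b\sqrt{w_Q}>1$, their total volume is at most $C$ times the integral of $\psi(b\sqrt w)$ over the cell. This defines $\o=D_r(b,\delta)$ and proves \eqref{count}.

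{\it Step 2. An interpolation inequality.}
Take $U$ and $O$ as in Lemma \ref{lift}, with $E=\o$. The balls $B(x_0,R_Q)$ have bounded overlap, because those containing a point $x$ come from disjoint cells of size comparable to $a\sqrt{w(x)}$. Sum the squares of the estimates of Lemma \ref{wall}, and use $\O\setminus G\subset\o$. For $\sigma\geq L$ we get
\[
\int_{|s|<a/20}\|U(s)\|^2ds\leq e^{C\sigma}\int_{|s|<a}\|U(s)\|_\o^2\,ds+Ce^{-2\sigma}\int_{|s|<a}\|U(s)\|^2ds.
\]
By Lemma \ref{lift},
\[
\|e^{tA}\eta\|\leq Ce^{4a^2/t}\big(e^{C\sigma}O^\nu\|\eta\|^{1-\nu}+e^{-\sigma}\|\eta\|\big).
\]
Replace $\sigma$ by a large multiple of itself and apply Young's inequality. For some $C'=C'(d)$,
\begin{equation}\label{interp}
\|e^{tA}\eta\|\leq e^{C'\sigma}O+e^{-\sigma}\|\eta\|\qquad\text{whenever }\sigma\geq L+a^2/t.
\end{equation}

{\it Step 3. Observability.}
Let $p=(C'+1)/(C'+2)$, $T_j=p^jT$ and $\sigma_j=p^{-j}(L+a^2/T)/(1-p)$. Apply \eqref{interp} to $\varphi(t)=e^{tA}\eta$ on $(T_{j+1},T_j)$, with $\sigma=\sigma_j$. Since $(C'+2)\sigma_j=(C'+1)\sigma_{j+1}$, we find
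\[
e^{-(C'+1)\sigma_j}\|\varphi(T_j)\|-e^{-(C'+1)\sigma_{j+1}}\|\varphi(T_{j+1})\|
\leq\frac{e^{-\sigma_j}}{\sqrt{(1-p)p^jT}}\,\|\varphi\|_{\o\times(0,T)}.
\]
Summing over $j\geq0$ and using $\sigma_j\geq p^{-j}$ gives $\sqrt T\,\cC_T(\o)\leq Ce^{(C'+1)\sigma_0}$, as required.
\end{proof}

\section{Proofs of the main results}

Fix $C_0=\max\{2,\ C_1,\ 2C_4,\ 2/(c_1|B_1|)\}$. Recall that $r\to0$ as $N\to\infty$.

\begin{proof}[Proof of Theorem \ref{T1}]
{\it Step 1. Upper bounds.}
Let $\o=D_r(b_+,\lambda|\O|/4)$ and $a=rb_+$. By \eqref{count} with $Z=\overline\O$, this actuator has at most $N$ balls when $N$ is large. Centres may be repeated, so $\o\in W_N$. Now \eqref{upcost} gives the upper bound in (i).

For (ii), let $\|y_0\|\leq1$, $\|z\|_\cH\leq1$ and $t=a\varepsilon/2<T$. Then $\|z-\Pi_{1/\varepsilon}z\|\leq\varepsilon$, and $\Pi_{1/\varepsilon}z=e^{tA}z'$ with $\|z'\|\leq e^{t/\varepsilon^2}$. Use no control up to time $T-t$, and then a null control for the datum $y(T-t)-z'$. The final state is $\Pi_{1/\varepsilon}z$. The cost is at most
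\[
2e^{t/\varepsilon^2}\cC_t(\o)\leq2t^{-1/2}e^{C_4L(b_+)+3a/(4\varepsilon)},
\]
which is less than $e^{a/\varepsilon}$ for small $\varepsilon$.

{\it Step 2. Lower bounds.}
Choose finitely many regular cubes with disjoint interiors such that
\[
\sum_Q\psi(b_-\sqrt{w_Q})|Q|\geq\tfrac12C_0\lambda|\O|\geq Nr^d/c_1.
\]
These cubes do not depend on $N$. For large $N$, every $\o\in W_N$ therefore satisfies the hypotheses of Proposition \ref{low} in one of them, with $b=b_-$. The lower bound in (i) is \eqref{lowcost}.

For (ii), put $a=rb_-$ and $m=\lceil2a/\varepsilon\rceil$, and take $\varphi_0$ from \eqref{invisible}. For small $\varepsilon$, the target $z=4\varepsilon\Pi_{m/(16a)}\varphi_0$ satisfies $\|z\|_\cH\leq1$ and $\langle z,\varphi_0\rangle\geq2\varepsilon$. If $y_0=0$ and $\|y(T)-z\|\leq\varepsilon$, then
\[
\varepsilon\leq\langle y(T),\varphi_0\rangle=\int_0^T\big\langle\chi_\o u(t),e^{(T-t)A}\varphi_0\big\rangle dt\leq\sqrt T\,e^{-2a/\varepsilon}\|u\|_{\O\times(0,T)}.
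\]
Thus $\cC_{T,\varepsilon}(\o)\geq e^{a/\varepsilon}$ for small $\varepsilon$, uniformly in $\o\in W_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\o_N$ be the optimal actuators, and pass to a subsequence along which $\mu_N\to\mu$. Put $K_N=T\overline\cC_T^{\,2}$. By \eqref{upcost}, Theorem \ref{T1} and the choice of $\theta$, we have for large $N$
\begin{equation}\label{KN}
5<e^{2b_-^2/\theta}\leq K_N<e^{2b_+^2/\theta},\qquad T\cC_T(D_r(b_-,\delta))^2\leq K_N,
\end{equation}
where $\delta>0$ is any fixed number.

{\it Step 1. The lower bound.}
Let $Q$ be regular. By \eqref{KN} and \eqref{lowcost}, for large $N$ it contains more than $c_1\psi(b_+\sqrt{w_Q})|Q|r^{-d}$ centres. Hence $\mu(Q)\geq c\int_Q\psi(b_+\sqrt w)\,dx$. By Lebesgue's differentiation theorem, it remains to prove that
\[
\mu(Z)\leq C_4\int_{Z\cap\O}\psi(b_-\sqrt w)\,dx\qquad\text{for every compact }Z\subset\R^d.
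\]
Suppose that, for some $Z$, the left side exceeds the right side by $6\delta>0$. We construct a better actuator. From now on constants may depend on all fixed data, but not on $N$ or on the solution considered.

{\it Step 2. A competitor.}
Let $Z_j$ be the open $j\rho$-neighbourhood of $Z$. Choose $\rho>0$ so small that $C_4|\overline{Z_4}\setminus Z|<\delta$. Let $\tilde\o$ be formed by the following balls:
\begin{itemize}
\item[(1)] the balls of $\o_N$ with centres outside $Z_1$;
\item[(2)] the balls of $D=D_r(b_-,\delta)$ with centres in $Z_4$;
\item[(3)] the balls of $D_r(b',\delta/2)$, where $b'$ is fixed with $C_4|\O|F(b')<\delta/2$;
\item[(4)] balls of total volume less than $\delta$ covering $\O\setminus G$, where $G\subset\O$ is a sufficiently large fixed finite union of closed cubes with disjoint interiors.
\end{itemize}
Divide $G$ into cubic cells $S$ of side between $nr$ and $2nr$, where $n$ is fixed and $|B_1||\O|n^{-d}<\delta$. Each cell is covered by a bounded number of balls of radius $r$ centred in it. One of these, $B_S$, satisfies
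\begin{equation}\label{greedy}
|E_S|\geq c|S\setminus\tilde\o|,\qquad\text{where }E_S=(B_S\cap S)\setminus\tilde\o.
\end{equation}
Let $\o^\sharp$ be $\tilde\o$ together with the balls $B_S$, and put $E=\o^\sharp\setminus\tilde\o$. We have removed balls of total volume at least $\mu(Z)-o(1)$, and added at most $\mu(Z)-\delta+o(1)$. So $\o^\sharp\in W_N$ for large $N$.

For $\varphi(t)=e^{tA}\eta$ and $E'\subset\O$, write $[E']=T^{-1}\int_0^T\|\varphi(t)\|_{E'}^2dt$. Since $r^2/T$ is fixed, the balls in (3) ensure that
\begin{equation}\label{unif}
\|\varphi(sT)\|^2\leq C_s[\tilde\o]\qquad\text{for each fixed }s\in(0,1].
\end{equation}

{\it Step 3. We show that}
\begin{equation}\label{glue}
\|\varphi(T)\|^2\leq(K_N+o(1))[\tilde\o].
\end{equation}
For Lipschitz $\chi$ we have $\|\chi e^{tA}-e^{tA}\chi\|\leq4\sqrt t\Lip(\chi)$. To see this, let $v_1=e^{sA}f_1$ and $v_2=e^{(t-s)A}f_2$. Then
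\[
\frac d{ds}\langle\chi v_1,v_2\rangle=\int_\O w\nabla\chi\cdot(v_1\nabla v_2-v_2\nabla v_1)\,dx,
\]
and it suffices to integrate, using $w\leq1$ and $\cE(e^{sA}f)\leq\|f\|^2/s$.

Choose Lipschitz functions with $\chi_1^2+\chi_2^2=1$, $\chi_1=0$ in $Z_2$ and $\chi_2=0$ outside $Z_3$. For $r<\rho$ we have $\chi_1^2\chi_{\o_N}+\chi_2^2\chi_D\leq\chi_{\tilde\o}$. Fix $s\in(0,1)$. Apply \eqref{obs} to $\chi_1\varphi(sT)$ with the set $\o_N$, and to $\chi_2\varphi(sT)$ with the set $D$. Add the results, and use \eqref{KN} and the commutator bound. Since $T\to0$ and $K_N$ is bounded,
\[
\|\varphi((1+s)T)\|^2\leq\frac{K_N}T\int_{sT}^{(1+s)T}\|\varphi(t)\|_{\tilde\o}^2\,dt+o(1)\|\varphi(sT)\|^2.
\]
By the spectral theorem, both $\|\varphi(T)\|^2-\|\varphi((1+s)T)\|^2$ and $T^{-1}\int_T^{(1+s)T}\|\varphi(t)\|^2dt$ are at most $s\|\varphi(T/2)\|^2$. With \eqref{unif}, this gives
\[
\|\varphi(T)\|^2\leq\big(K_N+(K_N+1)C_{1/2}\,s+o(1)C_s\big)[\tilde\o].
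\]
As $s$ is arbitrary, \eqref{glue} follows.

{\it Step 4. We show that, for some $C'\geq1$ and all large $N$,}
\begin{equation}\label{gain}
\|\varphi(T)\|^2\leq3[\tilde\o]+C'[E].
\end{equation}
Fix $\epsilon>0$. We claim that there is $C_\epsilon$ such that, for large $N$, every cell $S$ and every solution of $U_{ss}+AU=0$ satisfy
\begin{equation}\label{cell}
r\|U(0)\|^2_{S\setminus\tilde\o}\leq C_\epsilon\|U\|^2_{(-r,r)\times E_S}+\epsilon\|U\|^2_{(-r,r)\times2S}.
\end{equation}
Otherwise there are counterexamples with $r\to0$ and $C_\epsilon\to\infty$. Rescale $(-r,r)\times2S$ to a fixed box, and normalize $U$ in $L^2$ of that box. By interior elliptic estimates, a subsequence converges locally uniformly to a solution $U_\infty$ of an elliptic equation with constant coefficients. The rescaled left side of \eqref{cell} is bounded and at least $\epsilon$. Hence $U_\infty\not\equiv0$, and the rescaled sets $S\setminus\tilde\o$ have measure bounded below. By \eqref{greedy}, so do the rescaled sets $E_S$. But the integral of $U_\infty^2$ over $(-\frac12,\frac12)\times E_S$ tends to $0$. This is impossible, since $U_\infty$ is analytic and its zero set is null. The claim is proved.

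For $t\in[T/2,T]$, apply \eqref{cell} to $U(s)=\cosh(s\sqrt{-A})\varphi(t)$ and sum over the cells, which cover $\O\setminus\tilde\o$. Use Lemma \ref{lift} with datum $\varphi(T/4)$ and time $t-T/4$, followed by Young's inequality. After renaming $\epsilon$, we get
\[
\|\varphi(t)\|^2_{\O\setminus\tilde\o}\leq C_\epsilon[E]+\epsilon\|\varphi(T/4)\|^2.
\]
Since $\|\varphi(T)\|^2\leq\frac2T\int_{T/2}^T\|\varphi(t)\|^2dt$, the choice $\epsilon=1/C_{1/4}$, with $C_{1/4}$ from \eqref{unif}, gives \eqref{gain}.

{\it Step 5. Conclusion.}
Add \eqref{glue} and \eqref{gain} with weights $1-1/C'$ and $1/C'$. Because $K_N>5$, for large $N$ we obtain
\[
\|\varphi(T)\|^2\leq(K_N-1/C')[\tilde\o]+[E]\leq(K_N-1/C')[\o^\sharp].
\]
Thus $\cC_T(\o^\sharp)<\overline\cC_T$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $\alpha>0$ and $p=2\kappa/\alpha$. Then $|\{\sqrt w<t\}|\asymp t^p$ for $0<t\leq1$. For $b\geq2$, the layer-cake formula and an integration by parts give
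\[
F(b)\asymp b^{-p}\int_0^b\psi(s)s^{p-1}ds\asymp
\begin{cases}b^{-d}\log^{d-1}b,&p>d,\\ b^{-d}\log^db,&p=d,\\ b^{-p},&p<d.\end{cases}
\]
If $\alpha=0$, then $F\asymp\psi$, which is the first case. Let $b=F^{-1}(\lambda)$. For small $\lambda$ it follows that
\[
b_\pm\asymp b,\qquad L(b_\pm)\asymp|\log\lambda|,\qquad (rb)^2\asymp N^{-2/d}\Phi(\lambda).
\]
Next take $\eta=1$ in \eqref{obs}. Since $|e^{tA}1|\leq1$ and $|\o|\leq\lambda|\O|$, we have $T\overline\cC_T^{\,2}\geq\|e^A1\|^2/(\lambda|\O|)$ for $T\leq1$. Thus $\log(\sqrt T\,\overline\cC_T)\geq\frac14|\log\lambda|$ for small $\lambda$. This covers the times for which the lower bound of Theorem \ref{T1}(i) does not apply. The cost estimates now follow from Theorem \ref{T1}. The relation $\beta\asymp\psi(b\sqrt w)$ follows from Theorem \ref{T2} and \eqref{psi2}.

The total mass of $\beta$ is $\lambda|\O|$. In case (a),
\[
\beta\leq CL(b)^{d-1}b^{-d}w^{-d/2}\leq C\lambda\dist(\cdot,\Sigma)^{-\alpha d/2},
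\]
and integration gives the assertion. In case (b), $\dist(x,\Sigma)>t\lambda^{1/\kappa}$ implies $b\sqrt{w(x)}\geq ct^{\alpha/2}$. Moreover $|\{b\sqrt w<s\}|\leq C\lambda s^p$ for all $s>0$. The proportion in question is therefore at most $C\int_{ct^{\alpha/2}}^\infty|\psi'(s)|s^p\,ds$. This tends to $0$ as $t\to\infty$, because $p<d$.
\end{proof}

\end{document}
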